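\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dU}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Posterior large deviations and concentration inequalities\\ for Pitman-Yor mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pitman-Yor mixture clusters $n$ observations through a hidden Ewens-Pitman partition with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$. We prove a large deviation principle for the posterior law of $K_n/n$, where $K_n$ is the number of clusters. The kernel and the base measure are arbitrary. The data are i.i.d.\ from any density at finite Kullback-Leibler divergence from the prior predictive density, so the model may be misspecified. The rate function extends that of Feng and Hoppe, through a variational formula which balances a R\'enyi divergence against the fit to the data. For bounded kernels, we also prove a concentration inequality for every $n$ and every data set, whose exponent is given by a convex program. For exponential families with a compact parameter set, under a polynomial lower bound on the base measure and mild bounds on the data, this exponent is asymptotically exact at all levels of $K_n/n$ bounded away from one, as soon as it exceeds a power of $\log n$. In that setting, we deduce the moderate deviations of $K_n$ for every true mixing distribution.
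\end{abstract}

\section{Introduction}

Pitman-Yor mixtures \cite{IJ} use the Ewens-Pitman random partition \cite{Pit95,PY} as a prior distribution for the unobserved clusters of a sample. Throughout the paper, $\alpha\in(0,1)$, $\theta>-\alpha$ and $\theta_\alpha=\theta/\alpha$. A partition of $[n]=\{1,\ldots,n\}$ into blocks $C_1,\ldots,C_j$ has prior probability
\begin{equation}\label{EPPF}
\gamma_{n,j}\prod_{l=1}^j\alpha(1-\alpha)^{(|C_l|-1)},
\qquad
\gamma_{n,j}=\frac{\Gamma(\theta+1)\,\Gamma(\theta_\alpha+j)}{\alpha\,\Gamma(\theta_\alpha+1)\,\Gamma(\theta+n)},
\end{equation}
where $(a)^{(m)}=a(a+1)\cdots(a+m-1)$. The base measure $H$ is a probability measure on a standard Borel space $\dU$. The kernel is a jointly measurable family of probability densities $f(y|u)$, $u\in\dU$, with respect to a $\sigma$-finite measure written $dy$. Each block receives an independent parameter with law $H$. Given the partition and these parameters, the observations $Y_1,\ldots,Y_n$ are independent, and $Y_i$ has density $f(\cdot|u)$, where $u$ is the parameter of its block. We denote by $K_n$ the number of blocks, or clusters, and by $\dP(\,\cdot\,|\,y_{1:n})$ the posterior distribution. For a measure $G$ on $\dU$, we write
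\[
G(q)=\int q\,dG\qquad\text{and}\qquad f_G(y)=\int f(y|u)\,G(du).
\]

\subsection{Background}

Under the prior, $K_n$ is of order $n^\alpha$ \cite[Chapter 3]{Pit06}, and its large deviations were found by Feng and Hoppe \cite{FH}. For $t\geq0$, let
\[
\tau(t)=(1-e^{-t})^{1/\alpha}.
\]

\begin{thm}[Feng-Hoppe]\label{T-FH}
The prior laws of $K_n/n$ satisfy a large deviation principle with speed $n$ and rate function $I_\alpha(x)=\sup_{t\in\dR}\{xt-L_\alpha(t)\}$, where $L_\alpha(t)=-\log(1-\tau(t))$ for $t>0$ and $L_\alpha(t)=0$ for $t\leq0$.
\end{thm}

Bercu and Favaro \cite{BF} gave a short proof of Theorem \ref{T-FH}. They also showed that, for every $n$, the prior probability of $\{K_n\geq nx\}$ is at most $\exp(-nI_\alpha(x))$ times an explicit polynomial factor. Moderate deviations are studied in \cite{FFG}, precise deviations in \cite{PZ}, and hierarchical models in \cite{FFP}. Favaro and Feng \cite{FF} conditioned on an observed partition of fixed size, and found that this does not change the large deviations of the block counts.

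In a mixture model the partition is never observed, and the amount of data grows with $n$. The posterior law of $K_n$ is then a ratio of two sums over all partitions of $[n]$, and much less is known about it. Miller and Harrison \cite{MH} proved that it does not concentrate at the true number of components of a finite mixture; see \cite{ABAK} for other priors. Yang, Xia, Ho and Jordan \cite{YXHJ} bounded from below the ratio of consecutive posterior probabilities for Gaussian kernels. Ascolani \cite{Asc} proved that $K_n$ is $O(\log n)$ in Dirichlet process mixtures when the data come from a finite mixture. If the true density is in the Kullback-Leibler support of the prior, a general argument of Barron \cite{Bar} transfers the upper bound of Theorem \ref{T-FH} to the posterior. That argument gives no lower bound, and we shall see that its exponent is in general not the right one.

\subsection{Our contribution}

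We extend both the Feng-Hoppe theorem and the Bercu-Favaro inequality to the posterior distribution. Let the data be i.i.d.\ with density $f_0$, and let $\dE_0$ be the corresponding expectation. For a probability measure $G$ on $\dU$, put
\[
D(G)=\dE_0\Big[\log\frac{f_0}{f_G}\Big],\qquad D_*=\inf_{G\ll H}D(G),\qquad
N(G)=\Big(\int \ell^{-\beta}\,dH\Big)^{-1/\beta},
\]
where $\beta=\alpha/(1-\alpha)$ and $\ell$ is the density of the part of $G$ that is absolutely continuous with respect to $H$. Then $N(G)\in[0,1]$, and $-\log N(G)$ is the R\'enyi divergence of order $1/(1-\alpha)$ of $H$ from $G$.

\begin{thm}\label{T-LDP}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ with a density $f_0$ such that $D(H)<\infty$. Almost surely, the posterior laws of $K_n/n$ satisfy a large deviation principle with speed $n$ and good rate function $I(x)=\sup_{t\in\dR}\{xt-L(t)\}$, where $L(t)=0$ for $t\leq0$ and, for $t>0$,
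\begin{equation}\label{DEFL}
L(t)=\sup_{G\ll H}\Big\{-\log\big(1-(1-e^{-t})^{1/\alpha}N(G)\big)-D(G)+D_*\Big\}.
\end{equation}
Moreover, $n^{-1}\log\dE[\exp(tK_n)\,|\,Y_{1:n}]\to L(t)$ almost surely. If $D(H)=D_*$, then $I=I_\alpha$. Otherwise $I(x)>I_\alpha(x)$ for all $x\in(0,1)$.
\end{thm}

No continuity, boundedness or identifiability of the kernel is required, and $f_0$ need not be a mixture. The last assertion says that the data make a large number of clusters exponentially less likely than under the prior, unless $H$ already gives the best possible fit.

We next fix the data. Put $a(z)=1-(1-z)^\alpha$, and $A(z)=\int a(z(u))H(du)$ for a function $z$ with values in $[0,1]$. Call a vector $g\in(0,\infty)^n$ admissible if
\[
z_g(u)=\frac1n\sum_{i=1}^n g_i\,f(y_i|u)\leq1\qquad\text{for $H$-almost every } u.
\]
For $x\in[0,1]$, define
\begin{equation}\label{DEFJN}
J_n(x)=\sup_{g\text{ admissible}}\Big\{\frac1n\sum_{i=1}^n\log g_i-x\log A(z_g)\Big\},
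\qquad I_n(x)=J_n(x)-J_n(0).
\end{equation}
This is a convex program in the variables $\log g_i$. For $x=0$, it is Lindsay's dual form \cite{Lin} of the nonparametric maximum likelihood problem.

\begin{thm}\label{T-CI}
Let $n\geq1$, and let $y_1,\ldots,y_n$ be any data such that each $f(y_i|\cdot)$ is bounded and $f_H(y_i)>0$. For all $x\in[0,1]$, we have $I_n(x)\geq I_\alpha(x)$ and
\begin{equation}\label{CI}
\dP\Big(\frac{K_n}{n}\geq x\,\Big|\,y_{1:n}\Big)\leq Q_nR_n\exp\big(-nI_n(x)\big).
\end{equation}
Here $R_n$ is the ratio of $\sup_{G\ll H}\prod_{i}f_G(y_i)$ to the marginal density of the data, and
\[
Q_n=\Big(\frac ne\Big)^n\sum_{j=1}^n\gamma_{n,j}\Big(\frac ej\Big)^j=O\big(n^{2+|\theta_\alpha|}\big).
\]
\end{thm}

If the kernel does not depend on $u$, then $R_n=1$ and $I_n=I_\alpha$, and \eqref{CI} is the inequality of \cite{BF} with a different polynomial factor. We prove that \eqref{CI} is sharp under the following condition.

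\medskip
\noindent\textbf{Condition (E).} The kernel is an exponential family $f(y|u)=b(y)\exp(\langle u,S(y)\rangle-\Psi(u))$ with $b>0$, and $\dU\subset\dR^p$ is a compact subset of the interior of its natural parameter space. There are $c,\kappa>0$ such that every ball of radius $r\leq1$ centred in $\dU$ has $H$-measure at least $cr^\kappa$.

\begin{thm}\label{T-SHARP}
Assume {\rm(E)}, and fix $R>0$ and $x_0\in(0,1)$. There is a constant $C$ such that the following holds for all $n\geq2$ and all data with $\sum_i|S(y_i)|\leq Rn$ and $\max_i|S(y_i)|\leq R\log n$. We have $\log R_n\leq C(\log n)^{3p}$ and, for all $x\in[0,x_0]$ and $\delta\in(0,1]$,
\[
\Big|\log\dP\Big(\frac{K_n}{n}\geq x\,\Big|\,y_{1:n}\Big)+nI_n(x)\Big|\leq\delta\,nI_n(x)+C\delta^{-3}(\log n)^{3p}.
\]
\end{thm}

Theorem \ref{T-SHARP} makes no assumption on how the data were generated. When they come from the model family, it implies that the single function $I$ governs the upper tail of $K_n$ down to polylogarithmic speeds.

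\begin{thm}\label{T-MDP}
Assume {\rm(E)}, and let the data be i.i.d.\ with density $f_0=f_{G_0}$, where $G_0$ is any probability measure on $\dU$. If $x_n>0$, $x_n\to0$ and $nI(x_n)/(\log n)^{3p}\to\infty$, then
\begin{equation}\label{MDP}
\frac{1}{nI(x_n)}\log\dP\big(K_n\geq nx_n\,\big|\,Y_{1:n}\big)\longrightarrow-1\qquad\text{in probability}.
\end{equation}
Moreover, the following estimates hold as $x\downarrow0$.
\begin{enumerate}
\item[\rm(i)] If $N(G_0)>0$ and $G_0$ is the only mixing distribution on $\dU$ that gives $f_0$, then
\[
I(x)\sim(1-\alpha)\alpha^\beta N(G_0)^{-\beta}x^{1/(1-\alpha)}.
\]
\item[\rm(ii)] If $f(\cdot|u)$ is the Gaussian density with mean $u$ and identity covariance, and the support of $G_0$ is a finite proper subset of $\dU$, then $I(x)\asymp x^{2/(2-\alpha)}$.
\end{enumerate}
\end{thm}

In case (i), the data multiply the prior moderate deviation rate by the constant $N(G_0)^{-\beta}$. In case (ii), they change its order: $I$ is comparable to $I_{\alpha/2}$ near zero, as if the parameter $\alpha$ had been halved.

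Our proofs use several known ideas. The Poisson representation in Section \ref{sec-density} is standard \cite{PY,JLP}. The lower bound combines moment matching by Carath\'eodory's theorem, as in \cite{GV}, with a truncation of the kind used in sensitivity sampling \cite{LS}. Lemma \ref{L-DUAL} adapts the duality of the reverse information projection \cite{Li,GHK,LRR}. A functional of the same type as $N$ appears in the large deviations of the Pitman-Yor process as $\theta\to\infty$ \cite{Feng}.

\subsection{Organization of the paper}

Section \ref{sec-density} gives matching non-asymptotic bounds on the joint density of the data and $K_n$. The main step is the lower bound, Lemma \ref{L-LOW}. We deduce Theorem \ref{T-LDP} in Section \ref{sec-ldp}, Theorems \ref{T-CI} and \ref{T-SHARP} in Section \ref{sec-ci}, and Theorem \ref{T-MDP} in Section \ref{sec-mdp}. Section \ref{sec-end} contains an application to large $\theta$ and some open questions.

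\section{On the joint density of the data and $K_n$}\label{sec-density}

For nonnegative measurable functions $f_1,\ldots,f_n$ on $\dU$, let
\[
B_j=\sum_{\{C_1,\ldots,C_j\}}\prod_{l=1}^j\alpha(1-\alpha)^{(|C_l|-1)}H\Big(\prod_{i\in C_l}f_i\Big),
\qquad T_n(x)=\sum_{j\geq nx}\gamma_{n,j}B_j,
\]
where the first sum is over the partitions of $[n]$ into $j$ blocks. When $f_i=f(y_i|\cdot)$, the marginal density of the data is $T_n(0)$, and
\begin{equation}\label{BAYES}
\dP(K_n\geq nx\,|\,y_{1:n})=\frac{T_n(x)}{T_n(0)}.
\end{equation}
In this section the $f_i$ are arbitrary bounded nonnegative functions with $H(f_i)>0$, and $z_g$, $J_n$, $I_n$ are defined with $f_i$ in place of $f(y_i|\cdot)$. The function $I_n$ is convex and nondecreasing, with $I_n(0)=0$.

We record two inequalities. First, $a$ has a power series with nonnegative coefficients, and $\alpha z\leq a(z)\leq z$. By H\"older's inequality, if $g$ and $g'$ are admissible and $c\in[0,1]$, then $g''=g^c(g')^{1-c}$ is admissible and
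\begin{equation}\label{HOLDER}
A(z_{g''})\leq A(z_g)^cA(z_{g'})^{1-c}.
\end{equation}
Second, the reverse H\"older inequality gives $G(q)\geq H(q^\alpha)^{1/\alpha}N(G)$ for $q\geq0$. Hence, if $0\leq z\leq1$ almost everywhere for both $G$ and $H$, and $A(z)\leq e^{-t}$, then
\begin{equation}\label{REVH}
G(z)\leq1-\tau(t)N(G).
\end{equation}
For $z=z_g$, the inequality of arithmetic and geometric means turns this into
\begin{equation}\label{WEAK}
\frac1n\sum_{i=1}^n\log\big(g_iG(f_i)\big)\leq\log\big(1-\tau(t)N(G)\big).
\end{equation}

\subsection{The upper bound}

Let $\rho(dr)=\alpha r^{-1-\alpha}dr/\Gamma(1-\alpha)$ on $(0,\infty)$. For integers $m\geq1$, $v>0$ and $z\in[0,1]$,
\begin{equation}\label{RHO}
\int r^me^{-rv}\rho(dr)=\alpha(1-\alpha)^{(m-1)}v^{\alpha-m},\qquad
\int(e^{rz}-1)e^{-r}\rho(dr)=a(z).
\end{equation}
For $s>0$, let $\Lambda_s(dr,du)=se^{-r}\rho(dr)H(du)$. Given a Poisson process $\{(r_l,u_l)\}$ with intensity $\Lambda$, put $\mu=\sum_lr_l\delta_{u_l}$. Expand $\prod_i\mu(f_i)$ as a sum over the maps from $[n]$ to the points of the process, and let $W_j$ be the contribution of the maps whose range has exactly $j$ points. The multivariate Mecke formula \cite[Theorem 4.4]{LP} gives
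\begin{equation}\label{MECKE}
\dE_\Lambda[W_j]=\sum_{\{C_1,\ldots,C_j\}}\prod_{l=1}^j\int r^{|C_l|}\prod_{i\in C_l}f_i(u)\,\Lambda(dr,du).
\end{equation}
By \eqref{RHO}, this equals $s^jB_j$ if $\Lambda=\Lambda_s$, and it is at most $s^jB_j$ if $\Lambda\leq\Lambda_s$.

\begin{lem}\label{L-UP}
For every admissible $g$ and all $x\in[0,1]$, we have $T_n(x)\leq Q_nA(z_g)^{nx}\prod_ig_i^{-1}$. Consequently, $T_n(x)\leq Q_n\exp(-nJ_n(x))$.
\end{lem}

\begin{proof}
Apply the inequality $v\leq e^{v-1}$ to $v=g_i\mu(f_i)/n$ for each $i$. By \eqref{RHO} and the exponential formula for Poisson processes,
\[
s^jB_j\leq\dE_{\Lambda_s}\Big[\prod_i\mu(f_i)\Big]
\leq\Big(\frac ne\Big)^n\frac{\dE_{\Lambda_s}[e^{\mu(z_g)}]}{\prod_ig_i}
=\Big(\frac ne\Big)^n\frac{e^{sA(z_g)}}{\prod_ig_i}.
\]
Take $s=j/A(z_g)$, multiply the resulting bound on $B_j$ by $\gamma_{n,j}$, and sum over $j\geq nx$, using $A(z_g)\leq1$.
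\end{proof}

\subsection{The variational problem}

We first recall Lindsay's duality. Let $m$ maximize $\sum_i\log m_i$ over the closure of the bounded convex set $\{(G(f_i))_{i\leq n}:G\ll H\}$. The first-order condition is $n^{-1}\sum_iG(f_i)/m_i\leq1$ for all $G\ll H$, so $g^0=(1/m_i)$ is admissible. By \eqref{WEAK} with $t=0$, the vector $g^0$ attains $J_n(0)$, and
\begin{equation}\label{LINDSAY}
\exp(-nJ_n(0))=\sup_{G\ll H}\prod_{i=1}^nG(f_i).
\end{equation}

In the rest of this section, $\dU$ is finite, $H(\{u\})\geq h>0$ for all $u$, the $f_i$ are positive, and $\Delta$ is a number such that
\begin{equation}\label{DELTA}
\log\frac1\alpha+\frac1n\sum_{i=1}^n\log\frac{\max f_i}{H(f_i)}\leq\Delta.
\end{equation}

\begin{lem}\label{L-OPT}
We have $I_n(1)\leq\Delta$. For $x\in(0,1)$, the supremum $J_n(x)$ is attained at some $g$ for which $z=z_g<1$ everywhere. Put
\[
A=A(z),\qquad s=\frac{nx}{A},\qquad Z=s(1-A),\qquad \nu(du)=s\alpha(1-z(u))^{\alpha-1}H(du).
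\]
Then
\begin{equation}\label{KKT}
\nu(f_i)=\frac{n}{g_i},\qquad\nu(z)=n,\qquad\nu(1-z)=\alpha Z,
\end{equation}
and
\begin{equation}\label{AZ}
A\geq e^{-\Delta/(1-x)},\qquad(1-\alpha)A^{1/(1-\alpha)}Z\leq nI_n(x).
\end{equation}
\end{lem}

\begin{proof}
For any admissible $g$, we have $A(z_g)\geq\alpha H(z_g)\geq\alpha\prod_i(g_iH(f_i))^{1/n}$. Together with \eqref{LINDSAY}, this gives $I_n(1)\leq\Delta$. It also bounds the objective in \eqref{DEFJN} by $(1-x)n^{-1}\sum_i\log g_i$ plus a constant. Admissible vectors are bounded, so the supremum is attained. If $z(u)=1$ for some $u$, replacing $g$ by $(1-\varepsilon)g$ would lower $A$ by at least $h\varepsilon^\alpha$ and change the first term by $O(\varepsilon)$, contradicting optimality. Hence $z<1$, and the gradient of the objective vanishes at $g$. This is the first identity in \eqref{KKT}. The second follows from the first, and the third from the definition of $\nu$.

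Using $g$ at another level $x_1\in[0,1]$, we get
\begin{equation}\label{SLOPE}
J_n(x_1)\geq J_n(x)-(x_1-x)\log A.
\end{equation}
The choice $x_1=1$ gives the first bound in \eqref{AZ}. Next, let $V=nJ_n(0)-\sum_i\log g_i$. For $c\in[0,1]$, the vector $g'=cg+(1-c)g^0$ satisfies $1-z_{g'}\geq c(1-z)$. By concavity of the logarithm,
\[
nI_n(x)\geq-cV-nx\log\big(1-c^\alpha(1-A)\big),
\]
with equality at $c=1$. The derivative of the right-hand side at $c=1$ is therefore nonnegative, that is, $V\leq\alpha Z$. It follows that $nI_n(x)\geq Z(Ac^\alpha-\alpha c)$, and we take $c=A^{1/(1-\alpha)}$.
\end{proof}

\subsection{The lower bound}

The inequality $v\leq e^{v-1}$ in Lemma \ref{L-UP} is an equality when $\mu(f_i)=n/g_i$ for all $i$. We now construct an event on which these $n$ equations nearly hold and the number of clusters is as required. Its cost depends on the dimension spanned by the $f_i$, which can be much smaller than $n$.

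\begin{lem}\label{L-LOW}
Suppose that $\cV=\mathrm{span}(1,f_1,\ldots,f_n)$ has dimension at most $d$, and let $x_0\in[1/2,1)$. There is a constant $C$, depending only on $\alpha$, $\theta$, $\Delta$ and $x_0$, such that for all $n\geq2$, $x\in[0,x_0]$ and $\delta\in(0,1]$,
\[
\log T_n(x)\geq-nJ_n(x)-\delta\,nI_n(x)-C\Big(\frac d\delta\Big)^3-Cd\log\frac nh.
\]
\end{lem}

\begin{proof}
Let $0<\eta\leq(1-x_0)/4$, to be chosen later, and put
\[
\varepsilon=\Big(\frac{\eta}{4d}\Big)^2,\qquad M=\frac d\varepsilon,\qquad k_0=\frac{16M}{\eta}=256\Big(\frac d\eta\Big)^3.
\]
Until the last step we assume that $nx\geq k_0$. Let $x'=x/(1-2\eta)$ and $k=nx'$, so that $x'\leq(1+x_0)/2$. Take $g,z,A,s,Z,\nu$ from Lemma \ref{L-OPT} at the level $x'$. By \eqref{AZ}, $A$ is bounded below by a positive constant, and $Z\leq C_1nI_n(x')\leq C_1\Delta n$ for a constant $C_1$.

\medskip
\noindent\emph{Step 1: two Poisson processes.}
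Equip $\cV$ with the norm $\nu(|q|)$. By Auerbach's lemma, $\cV$ has a basis $(e_m)$ with $\nu(|e_m|)=1$ in which the coordinates of each $q\in\cV$ are at most $\nu(|q|)$ in absolute value. Let $\Phi=\sum_m|e_m|$. Then $\nu(\Phi)\leq d$, and $|q|\leq\nu(|q|)\Phi$ for all $q\in\cV$.

Let $s_0=(1-\eta)s$, and split the measure $s_0e^{-r(1-z(u))}\rho(dr)H(du)$ into its restriction $\Lambda'$ to $\{r\Phi(u)\leq\varepsilon\}$ and a remainder $\Lambda^c$. By \eqref{RHO}, for every function $q$,
\[
\int rq\,d(\Lambda'+\Lambda^c)=(1-\eta)\nu(q),\qquad
\int(1-e^{-rz})\,d(\Lambda'+\Lambda^c)=s_0A=(1-\eta)k.
\]
The choice $q=\Phi$ shows that $\Lambda^c$ has total mass at most $M$. Hence $\omega=\int(1-e^{-rz})\,d\Lambda'$ satisfies
\begin{equation}\label{OMEGA}
(1-\eta)k-M\leq\omega\leq(1-\eta)k.
\end{equation}
Let also
\[
\Lambda''(dr,du)=M^{-\alpha}e^{-r(1-z(u))}\ind_{\{r\geq1/M\}}\,\rho(dr)H(du),
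\]
whose total mass is at most $1/\Gamma(1-\alpha)\leq1$. Consider independent Poisson processes with intensities $\Lambda'$ and $\Lambda''$, let $\mu'$ and $\mu''$ be the associated measures, and let $\mu=\mu'+\mu''$. Tilting the law of their union by $e^{-\mu(z)}$ gives a Poisson process with intensity $e^{-rz}(\Lambda'+\Lambda'')\leq\Lambda_{s_0+1}$. Since $\dE[e^{-\mu(z)}]\leq e^{-\omega}$, we obtain from \eqref{MECKE} that
\begin{equation}\label{TILT}
\sum_{nx\leq j\leq k}(s_0+1)^jB_j\geq e^{\omega}\,\dE\Big[e^{-\mu(z)}\sum_{nx\leq j\leq k}W_j\Big].
\end{equation}

\noindent\emph{Step 2: the first process is close to its mean.}
We have
\[
\mathrm{Var}\,\mu'(e_m)=\int r^2e_m^2\,d\Lambda'\leq\varepsilon\int r|e_m|\,d\Lambda'\leq\varepsilon.
\]
The sum $X$ of $1-e^{-r_lz(u_l)}$ over the points of the first process has mean $\omega$ and variance at most $k$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$,
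\begin{equation}\label{GOOD}
\sum_m\big|\mu'(e_m)-\dE\mu'(e_m)\big|\leq\eta\qquad\text{and}\qquad|X-\omega|\leq2\sqrt k.
\end{equation}
Fix such a realization. For every nonnegative $q\in\cV$, we have $|\mu'(q)-\dE\mu'(q)|\leq\eta\nu(q)$ and $\dE\mu'(q)\leq(1-\eta)\nu(q)$. Therefore $\mu'(q)\leq\nu(q)$.

\medskip
\noindent\emph{Step 3: the second process fills the gap.}
The linear form $\nu-\mu'$ is nonnegative on the nonnegative elements of $\cV$. By the lemma of Farkas and the theorem of Carath\'eodory, there are a set $U\subset\dU$ with at most $d$ points and numbers $c_u\geq0$ such that
\begin{equation}\label{MATCH}
\mu'(q)+\sum_{u\in U}c_uq(u)=\nu(q)\qquad\text{for all }q\in\cV.
\end{equation}
The choice $q=1$ gives $c_u\leq n+\alpha Z\leq Cn$. By \eqref{RHO}, $\int r^2(1-z)^2\,d\Lambda^c\leq Z$. Hence the choice $q=1-z$ and the Cauchy-Schwarz inequality give
\[
\sum_{u\in U}c_u(1-z(u))\leq2\eta\,\nu(1-z)+\int r(1-z)\,d\Lambda^c\leq2\eta Z+\sqrt{MZ}\leq3\eta Z+\frac M\eta.
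\]
Since $M\leq n$, the window $[c_u+1/M,\,c_u+2/M]\times\{u\}$ has $\Lambda''$-measure at least $(h/n)^Ce^{-c_u(1-z(u))}$. Consider the event that the second process has one point in each of these windows and no other point. Its probability is at least
\begin{equation}\label{COST}
\exp\Big(-3\eta Z-\frac M\eta-Cd\log\frac nh\Big).
\end{equation}
On this event, \eqref{KKT}, \eqref{MATCH} and the bound $g_if_i/n\leq z\leq1$ imply that
\begin{equation}\label{FIT}
\frac{n}{g_i}\leq\mu(f_i)\leq(1+2\varepsilon)\frac{n}{g_i}\quad\text{for all }i,\qquad\mu(z)\leq n+1.
\end{equation}

\noindent\emph{Step 4: the number of clusters.}
Fix both processes as above. Let each $i\in[n]$ independently choose the point $l$ with probability $\pi_{il}=r_lf_i(u_l)/\mu(f_i)$, and let $K$ be the number of distinct points chosen. Then $W_j/\prod_i\mu(f_i)$ is the probability that $K=j$. For a point of the first process, \eqref{FIT} gives
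\[
\pi_{il}\leq r_l\Phi(u_l)\leq\varepsilon,\qquad\frac{r_lz(u_l)}{1+2\varepsilon}\leq\sum_i\pi_{il}\leq r_lz(u_l).
\]
Since $e^{-\pi/(1-\varepsilon)}\leq1-\pi\leq e^{-\pi}$ for $\pi\in[0,\varepsilon]$, the probability that this point is chosen lies between $1-2\varepsilon$ and $1+2\varepsilon$ times $1-e^{-r_lz(u_l)}$. The second process has at most $d$ points. By \eqref{OMEGA} and \eqref{GOOD}, the mean of $K$ thus differs from $(1-\eta)k$ by at most
\[
M+d+2\sqrt k+6\varepsilon k\leq\frac{\eta k}{2},
\]
where we used $k\geq k_0$. The events that two given points are not chosen are negatively correlated, because $1-\pi-\pi'\leq(1-\pi)(1-\pi')$. So the variance of $K$ is at most its mean, which is at most $k$. By Chebyshev's inequality, $K$ lies in $[(1-2\eta)k,k]=[nx,k]$ with probability at least $1/2$. With \eqref{FIT}, this gives
\begin{equation}\label{ONEVENT}
e^{-\mu(z)}\sum_{nx\leq j\leq k}W_j\geq\frac{1}{2e}\Big(\frac ne\Big)^n\prod_ig_i^{-1}.
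\end{equation}

\noindent\emph{Step 5: conclusion.}
Stirling's formula gives $\gamma_{n,j}\geq n^{-C}j!\,(e/n)^n$ for $1\leq j\leq n$. Apply $j!\geq v^je^{-v}$ with $v=(s_0+1)A$, which is at most $\omega+M+1$ by \eqref{OMEGA}. We get $j!\geq(s_0+1)^jA^ke^{-\omega-M-1}$ for $j\leq k$. Combining this with \eqref{TILT}, \eqref{COST} and \eqref{ONEVENT}, we obtain
\[
\log T_n(x)\geq-nJ_n(x')-3\eta Z-\frac{2M}{\eta}-Cd\log\frac nh.
\]
By \eqref{SLOPE}, $nJ_n(x')-nJ_n(x)\leq-2\eta k\log A\leq2\eta Z$. Hence $Z\leq C_1(nI_n(x)+2\eta Z)$, so that $Z\leq2C_1nI_n(x)$ if $\eta\leq1/(4C_1)$. The lemma follows for $nx\geq k_0$, on taking $\eta=c\delta$ with a small enough constant $c$.

Finally, let $nx<k_0$. If $k_0\leq nx_0$, we use $T_n(x)\geq T_n(k_0/n)$ and the case already proved, noting that $nI_n(k_0/n)\leq k_0\Delta$ by convexity. If $k_0>nx_0$, then $n\leq2k_0$. Keeping only the partition into singletons, and using \eqref{LINDSAY} and \eqref{DELTA}, we find
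\[
T_n(x)\geq\gamma_{n,n}\alpha^n\prod_iH(f_i)\geq n^{-C}\exp\big(-nJ_n(0)-2k_0\Delta\big).
\]
Both cases give the claim, because $J_n(x)\geq J_n(0)$.
\end{proof}

\section{Proof of Theorem \ref{T-LDP}}\label{sec-ldp}

Let $L_G(t)$ be the expression in braces in \eqref{DEFL}, so that $L(t)=\sup_{G\ll H}L_G(t)$ for all $t\geq0$. Since $N\leq1=N(H)$ and $L_\alpha(t)\geq t+\log\alpha$, we have
\begin{equation}\label{LBOUNDS}
0\leq L(t)\leq L_\alpha(t),\qquad L(t)\geq L_H(t)\geq t+\log\alpha-D(H).
\end{equation}
Hence $I\geq I_\alpha$, $I(0)=0$, and $I$ is finite exactly on $[0,1]$. Being convex, lower semicontinuous and positive on $(0,1]$, it is continuous and strictly increasing on $[0,1]$.

For a measurable function $g\geq0$ of $y$, we now write $z_g(u)=\int g(y)f(y|u)\,dy$, and we call $g$ admissible if $z_g\leq1$ $H$-almost everywhere. In that case $\dE_0[gf_H/f_0]\leq1$, so the positive part of $\log g$ is integrable.

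\begin{lem}\label{L-DUAL}
For all $t\geq0$,
\[
L(t)-D_*=\min\big\{-\dE_0[\log g]:\ g\text{ admissible},\ A(z_g)\leq e^{-t}\big\}.
\]
\end{lem}

\begin{proof}
For any such $g$ and any $G\ll H$, Jensen's inequality and \eqref{REVH} give
\begin{equation}\label{WEAKPOP}
\dE_0[\log g]-D(G)\leq\log G(z_g)\leq\log\big(1-\tau(t)N(G)\big).
\end{equation}
Thus $-\dE_0[\log g]\geq L(t)-D_*$. It remains to find $g$ with equality.

For nonnegative $\ell\in L^1(H)$, put $f_\ell=\int f(\cdot|u)\ell(u)H(du)$ and $N(\ell)=H(\ell^{-\beta})^{-1/\beta}$. The functional $N$ is homogeneous and concave, and $N(\ell)\leq H(\ell)$. With $\tau=\tau(t)$, the set
\[
\cC=\{f_\ell:\ H(\ell)-\tau N(\ell)\leq1\}
\]
is therefore convex, and its elements have integral at most $1/(1-\tau)$. By homogeneity, $V=L(t)-D_*$ is the supremum of $\dE_0[\log(\varphi/f_0)]$ over $\varphi\in\cC$.

Koml\'os' theorem \cite{Kom} states that a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost surely to an integrable limit. By convexity, there is thus a maximizing sequence $\varphi_j\in\cC$ that converges almost surely under $f_0$ to some $\varphi$. The positive parts of $\log(\varphi_j/f_0)$ are uniformly integrable, so $\dE_0[\log(\varphi/f_0)]\geq V$.

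Let $\ell$ be bounded and bounded away from zero, with $f_\ell\in\cC$. Then $\log(f_\ell/f_0)$ is integrable, and Fatou's lemma gives
\[
\dE_0\Big[\log\frac{(1-\varepsilon)\varphi+\varepsilon f_\ell}{f_0}\Big]\leq V\qquad\text{for }\varepsilon\in(0,1).
\]
It follows that $\dE_0[\log(\varphi/f_0)]=V$ and $\dE_0[\log(1-\varepsilon+\varepsilon f_\ell/\varphi)]\leq0$. Dividing by $\varepsilon$ and applying Fatou's lemma again, we get $\dE_0[f_\ell/\varphi]\leq1$.

Put $g=f_0/\varphi$ on $\{f_0>0\}$ and $g=0$ elsewhere. Then $-\dE_0[\log g]=V$ and $\dE_0[f_\ell/\varphi]=H(z_g\ell)$. By homogeneity, $H((1-z_g)\ell)\geq\tau N(\ell)$ for every $\ell$ that is bounded and bounded away from zero. Taking $\ell=\ind_{\{z_g>1\}}+\varepsilon$ and letting $\varepsilon\to0$ shows that $g$ is admissible. Taking $\ell=(1-z_g+\varepsilon)^{\alpha-1}$ gives $H((1-z_g+\varepsilon)^\alpha)\geq\tau^\alpha$, and hence $A(z_g)\leq e^{-t}$.
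\end{proof}

Let $F_n=\prod_{i\leq n}f_0(Y_i)$, and compute $T_n$ with $f_i=f(Y_i|\cdot)$. We shall prove that, for each $x\in[0,1)$, almost surely,
\begin{equation}\label{MAINLIM}
\lim_{n\to\infty}\frac1n\log\frac{T_n(x)}{F_n}=-I(x)-D_*.
\end{equation}

\subsection{The upper bound}

Let $g$ be admissible with $\dE_0[\log g]>-\infty$. Integrating $T_n(x)\prod_ig(y_i)$ over $y_1,\ldots,y_n$ replaces every $f_i$ by the bounded function $z_g$. Lemma \ref{L-UP}, applied to these functions and to the vector $(1,\ldots,1)$, gives
\begin{equation}\label{ANNEALED}
\dE_0\Big[\frac{T_n(x)}{F_n}\prod_{i=1}^ng(Y_i)\Big]\leq Q_nA(z_g)^{nx}.
\end{equation}
Take for $g$ the minimizer in Lemma \ref{L-DUAL}. By Stirling's formula, $Q_n$ grows at most polynomially. Markov's inequality, the Borel-Cantelli lemma and the law of large numbers then show that the upper limit in \eqref{MAINLIM} is at most $-xt+L(t)-D_*$. We conclude by optimizing along a sequence of values of $t$.

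\subsection{The lower bound}

Since $T_n$ is nonincreasing and $I$ is continuous, we may assume that $x>0$. Fix $\varepsilon>0$. For each $t\geq0$, some $G\ll H$ satisfies $L_G(t)>xt-I(x)-\varepsilon$. The same $G$ works in a neighbourhood of $t$, and $G=H$ works for all large $t$ by \eqref{LBOUNDS}. By compactness, there is a finite family $\cF$ of measures with $D(G)<\infty$ such that
\begin{equation}\label{FINITE}
\max_{G\in\cF}L_G(t)>xt-I(x)-\varepsilon\qquad\text{for all }t\geq0.
\end{equation}

We first bound the kernel away from zero. Let $k=\lceil nx\rceil\geq2$ and
\[
c_n=\frac{\theta+n-1}{\theta+\alpha(k-1)}\longrightarrow\frac{1}{\alpha x}.
\]
We claim that, for any nonnegative $f_1,\ldots,f_n$, replacing one $f_i$ by the constant $H(f_i)$ multiplies $T_n(x)$ by at most $c_n$. Indeed, fix a partition of $[n]\setminus\{i\}$. It contributes to $T_n(x)$ only if it has at least $k-1$ blocks. Its extension by the singleton $\{i\}$ then has at least $k$ blocks, and has conditional prior probability at least $1/c_n$ by \eqref{EPPF}. After the replacement, every extension has the likelihood that this singleton extension had before. This proves the claim. As $T_n(x)$ is linear in each $f_i$, replacing every $f_i$ by $f_i+\varepsilon H(f_i)$ multiplies it by at most $(1+\varepsilon c_n)^n$.

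We next make $\dU$ finite. For a finite measurable partition $\cP$ of $\dU$, let
\[
\widetilde f(y|\cdot)=\exp\Big(\dE_H\big[\log\big(f(y|\cdot)+\varepsilon f_H(y)\big)\,\big|\,\cP\big]\Big),
\]
and mark with a tilde the quantities computed from $\widetilde f$. By Jensen's inequality on each cell of $\cP$,
\begin{equation}\label{COMPARE}
\widetilde T_n(x)\leq(1+\varepsilon c_n)^nT_n(x).
\end{equation}
Along an increasing sequence of partitions that generates the $\sigma$-field, $\widetilde f(y|\cdot)$ converges $H$-almost everywhere to $f(y|\cdot)+\varepsilon f_H(y)$, by martingale convergence. Since $\widetilde f\geq\varepsilon f_H$, two applications of Fatou's lemma allow us to choose $\cP$ so that
\[
\dE_0\big[\log(\widetilde f_G/f_0)\big]\geq-D(G)-\varepsilon\qquad\text{for all }G\in\cF.
\]
Given a vector $g$ that is admissible for $\widetilde f$, apply \eqref{WEAK} with $t=-\log A(\widetilde z_g)$ and with the measure $G\in\cF$ provided by \eqref{FINITE}. The law of large numbers, used once for each $G\in\cF$, shows that almost surely, for all large $n$,
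\begin{equation}\label{JTILDE}
\widetilde J_n(x)+\frac1n\log F_n\leq I(x)+D_*+3\varepsilon.
\end{equation}

Now apply Lemma \ref{L-LOW} on the finite set of cells of positive measure. Here $d$ is their number and $h$ is their smallest measure. Since $\varepsilon\leq\widetilde f/f_H\leq\varepsilon+1/h$, the number $\Delta$ can be chosen independently of $n$ and of the data. Letting $n\to\infty$ and then $\delta\to0$, we get $\log\widetilde T_n(x)\geq-n\widetilde J_n(x)-o(n)$. By \eqref{COMPARE} and \eqref{JTILDE}, the lower limit in \eqref{MAINLIM} is at least
\[
-I(x)-D_*-3\varepsilon-\frac{\varepsilon}{\alpha x}.
\]
As $\varepsilon$ is arbitrary, \eqref{MAINLIM} is proved.

\subsection{End of the proof}

By monotonicity and continuity, \eqref{MAINLIM} holds almost surely for all $x\in[0,1)$ simultaneously. In view of \eqref{BAYES}, $n^{-1}\log\dP(K_n\geq nx\,|\,Y_{1:n})\to-I(x)$. Since $I$ is strictly increasing, the event $\{x\leq K_n/n<x+\varepsilon\}$ has the same exponential rate. The large deviation principle follows, the point $x=1$ being covered by the continuity of $I$. Lemma \ref{L-DUAL} and the argument for \eqref{HOLDER} show that $L$ is convex. Varadhan's lemma \cite[Theorem 4.3.1]{DZ} then identifies $L$ as the limit of the normalized logarithm of the moment-generating function.

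If $D(H)=D_*$, then $L_H=L_\alpha$, so $L=L_\alpha$ and $I=I_\alpha$. Conversely, suppose that $I(x)=I_\alpha(x)$ for some $x\in(0,1)$, and let $t>0$ attain the supremum that defines $I_\alpha(x)$. Then $L(t)\geq xt-I(x)=L_\alpha(t)$. Hence there are $G_j\ll H$ with $N(G_j)\to1$ and $D(G_j)\to D_*$. The relative entropy of $H$ with respect to $G_j$ is at most $-\log N(G_j)$, so $G_j\to H$ in total variation by Pinsker's inequality. By lower semicontinuity of relative entropy, $D(H)=D_*$. This completes the proof of Theorem \ref{T-LDP}.

\section{Proofs of Theorems \ref{T-CI} and \ref{T-SHARP}}\label{sec-ci}

Inequality \eqref{CI} follows from \eqref{BAYES}, Lemma \ref{L-UP} and \eqref{LINDSAY}. By Stirling's formula, $Q_n$ is of order $n^{1/2-\theta}\sum_{j\leq n}j^{\theta_\alpha-1/2}$, which is $O(n^{2+|\theta_\alpha|})$. For $t\geq0$, the vector $g=(1-\tau(t))g^0$ satisfies $A(z_g)\leq a(1-\tau(t))=e^{-t}$. Thus $I_n(x)\geq xt-L_\alpha(t)$, and Theorem \ref{T-CI} is proved.

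We turn to Theorem \ref{T-SHARP}, where we may assume that $x_0\geq1/2$. Choose a maximal $n^{-2}$-separated subset of $\dU$, and let $u'$ denote the point of this subset nearest to $u$, with a fixed rule for ties. Each of the resulting cells contains the intersection of $\dU$ with a ball of radius $n^{-2}/3$, so it has $H$-measure at least $h=n^{-C}$.

We have $|\langle u,S(y_i)\rangle|\leq t_0$ with $t_0=C\log n$. On $[-t_0,t_0]$, the Taylor polynomial $P_m$ of degree $m-1$ of the exponential function has relative error at most $e^{2t_0}(et_0/m)^m$. This is at most $1/n$ for some $m\leq C\log n$. Since $\Psi$ is Lipschitz on $\dU$, the functions
\[
\widetilde f_i(u)=b(y_i)\,e^{-\Psi(u')}P_m\big(\langle u',S(y_i)\rangle\big)
\]
satisfy $e^{-C/n}\leq\widetilde f_i/f(y_i|\cdot)\leq e^{C/n}$. Replacing $f(y_i|\cdot)$ by $\widetilde f_i$ therefore changes $\log T_n(x)$ by at most $C$. It also changes $nJ_n(x)$ by at most $C$, as one sees by multiplying admissible vectors by $e^{-C/n}$.

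The functions $\widetilde f_i$ are constant on the cells. Together with the constants, they span a space of dimension $d\leq m^p+1\leq C(\log n)^p$. Since $\sum_i|S(y_i)|\leq Rn$, they satisfy \eqref{DELTA} with a constant $\Delta$. Lemma \ref{L-LOW} now gives
\[
\log T_n(x)\geq-nJ_n(x)-\delta\,nI_n(x)-C\delta^{-3}(\log n)^{3p}.
\]
For $x=0$ and $\delta=1$, this is the bound on $\log R_n$, and \eqref{CI} then gives the upper bound on the posterior probability. The lower bound follows on dividing by $T_n(0)\leq Q_n\exp(-nJ_n(0))$. This proves Theorem \ref{T-SHARP}.

\section{Proof of Theorem \ref{T-MDP}}\label{sec-mdp}

Under (E), the variable $|S(Y_1)|$ has an exponential moment. Hence $D(H)<\infty$, and for a large enough $R$ the data satisfy the conditions of Theorem \ref{T-SHARP} with probability tending to one. For a vector or a function $g$, the function $z_g$ is lower semicontinuous, and $H$ has full support. So admissibility means that $z_g\leq1$ everywhere, and \eqref{WEAK} and \eqref{WEAKPOP} hold for all probability measures $G$ on $\dU$. The choice $G=G_0$ shows that $\dE_0[g]\leq1$ for admissible functions, that $D_*=0$, and that $-nJ_n(0)\geq\log F_n$. Moreover $\dE_0[T_n(0)/F_n]\leq1$. With $\epsilon_n=(\log n)^{3p}$, the bound on $R_n$ therefore gives
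\begin{equation}\label{EVID}
\log T_n(0)=\log F_n+O_P(\epsilon_n),\qquad-nJ_n(0)=\log F_n+O_P(\epsilon_n).
\end{equation}

We need two more facts. First, fix $\delta\in(0,1)$. Let $v\geq0$ be a deterministic function, possibly depending on $n$, with $\dE_0[v]\leq1$ and $\dE_0[\log v]>-\infty$. Then $w=(1-\delta)v+\delta$ satisfies
\begin{equation}\label{CHEB}
\sum_{i=1}^n\log w(Y_i)\geq n\,\dE_0[\log v]-O_P(1).
\end{equation}
Indeed, let $m=-n\dE_0[\log w]$, so that $0\leq m\leq-(1-\delta)n\dE_0[\log v]$. Since $(\log w)^2\leq C_\delta(w-1-\log w)$ for $w\geq\delta$, the sum has variance at most $C_\delta m$. It is thus smaller than $-(1+\delta)m-r$ with probability at most $C_\delta m/(\delta m+r)^2\leq C_\delta/(\delta r)$.

Second, there is a constant $M\geq1$ such that
\begin{equation}\label{DOUBLE}
I(3x)\leq MI(x)\qquad\text{for }0\leq x\leq1/6.
\end{equation}
By \eqref{LBOUNDS}, for $x\leq1/2$ the supremum $I(x)$ is attained at some $t_x\in[0,t_0]$, where $t_0$ is a constant. Replacing $g$ by $cg+1-c$ in Lemma \ref{L-DUAL} multiplies $1-A(z_g)$ by $c^\alpha$. Hence $L(c^\alpha e^{-t_0}t)\leq cL(t)$ for $c\in(0,1)$ and $t\in[0,t_0]$. Choose $c$ with $c^\alpha e^{-t_0}=3c$, and take $t=t_{3x}$. Then $I(x)\geq3ctx-cL(t)=cI(3x)$, which is \eqref{DOUBLE}.

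\subsection{The limit \eqref{MDP}}

Write $x=x_n$ and fix a small $\delta>0$. The constants $C$ below do not depend on $\delta$ or $n$.

For the upper bound, let $t=t_x$. By \eqref{DOUBLE}, $2xt\leq I(3x)-I(x)\leq MI(x)$. Let $g$ be the minimizer in Lemma \ref{L-DUAL}, and let $w=(1-\delta)g+\delta$. Then $w$ is admissible, and
\[
A(z_w)\leq1-(1-\delta)(1-e^{-t})\leq e^{-(1-C\delta)t}.
\]
Apply \eqref{ANNEALED} to $w$. Markov's inequality, \eqref{EVID} and \eqref{CHEB} give
\begin{align*}
\log\dP(K_n\geq nx\,|\,Y_{1:n})&\leq-(1-C\delta)nxt+nL(t)+O_P(\epsilon_n)\\
&\leq-(1-C\delta)nI(x)+O_P(\epsilon_n).
\end{align*}

For the lower bound, by Theorem \ref{T-SHARP} it suffices to show that $I_n(x)\leq(1+C\delta)I(x)$ with probability tending to one. We have $I_n(x)=\sup_{t\geq0}\{xt-L_n(t)\}$, where
\[
L_n(t)=J_n(0)-\sup\Big\{\frac1n\sum_i\log g_i:\ g\text{ admissible},\ A(z_g)\leq e^{-t}\Big\}.
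\]
The function $L_n$ is nondecreasing, vanishes at zero, and is convex by \eqref{HOLDER}. Consider the grid $t_j=j\delta I(x)/x$, where $0\leq j\leq j_*=\lceil M/\delta\rceil$. These points are at most $(M+1)I(1)$. So there is a constant $C_2$ such that, for small $\delta$, the points $t_j'=(1+C_2\delta)t_j$ satisfy $(1-\delta)\tau(t_j')\geq\tau(t_j)$.

For each $j$, choose $G\ll H$ with $L_G(t_j)\geq L(t_j)-1/n$. Apply \eqref{WEAK} at $t_j'$ to the measure $G'=(1-\delta)G+\delta G_0$, for which $N(G')\geq(1-\delta)N(G)$. By \eqref{EVID}, and by \eqref{CHEB} with $v=f_G/f_0$, we get $nL_n(t_j')\geq nL(t_j)-O_P(\epsilon_n)$. Hence, with probability tending to one,
\[
L_n(t_j')\geq L(t_j)-\delta I(x)\qquad\text{for all }j\leq j_*.
\]
On this event, for $j<j_*$ and $t\in[t_j',t_{j+1}']$,
\[
xt-L_n(t)\leq x(t_{j+1}'-t_j)+I(x)+\delta I(x)\leq(1+C\delta)I(x).
\]
At the last point of the grid, \eqref{DOUBLE} gives $L(t_{j_*})\geq3xt_{j_*}-MI(x)\geq2xt_{j_*}$. Thus $L_n(t_{j_*}')\geq xt_{j_*}'$ for small $\delta$. By convexity, $xt-L_n(t)\leq0$ for all $t\geq t_{j_*}'$. This proves \eqref{MDP}.

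\subsection{The rate function near zero}

In case (i), Lemma \ref{L-DUAL} and \eqref{WEAKPOP} with $G=G_0$ give $L(t)\geq\tau(t)N(G_0)$. Conversely, choose $G_t\ll H$ with $L_{G_t}(t)\geq L(t)-\tau(t)^2$. As $t\downarrow0$, we have $D(G_t)\leq L_\alpha(t)+\tau(t)^2\to0$. Every weak limit point of $G_t$ therefore has mixture density $f_0$, so $G_t\to G_0$ weakly. R\'enyi divergences are weakly lower semicontinuous on Polish spaces \cite[Theorem 19]{EH}, so $\limsup N(G_t)\leq N(G_0)$. Hence $L(t)\sim N(G_0)t^{1/\alpha}$.

In case (ii), the measure $G=(1-\varepsilon)G_0+\varepsilon H$ satisfies $N(G)\geq\varepsilon$. For $\varepsilon\leq1/2$, it also satisfies $D(G)\leq C\varepsilon^2$, because $\int f_H^2/f_0\,dy<\infty$. Taking $\varepsilon$ proportional to $\tau(t)$ in \eqref{WEAKPOP} gives $L(t)\geq c\tau(t)^2$. Conversely, let $q(u)=\prod_j|u-u_j|^2$, where the $u_j$ are the atoms of $G_0$. There is a polynomial $\varphi$ with $\int\varphi(y)f(y|u)\,dy=q(u)$. By the reverse H\"older and Cauchy-Schwarz inequalities, for every $G$,
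\[
H(q^\alpha)^{1/\alpha}N(G)\leq G(q)=\int\varphi\,(f_G-f_0)\,dy\leq C\big\|\sqrt{f_G}-\sqrt{f_0}\big\|_2\leq C\sqrt{D(G)}.
\]
Since $H(q^\alpha)>0$, we get $D(G)\geq cN(G)^2$. Then \eqref{DEFL} gives $L(t)\leq C\tau(t)^2$ for small $t$. Hence $L(t)\asymp t^{2/\alpha}$.

In both cases $L$ is convex and positive on $(0,\infty)$, so $t_x\to0$ as $x\downarrow0$. The estimates (i) and (ii) follow by taking the Legendre transforms of these powers of $t$. This completes the proof of Theorem \ref{T-MDP}.

\section{Concluding remarks}\label{sec-end}

We have identified the posterior large deviations of the number of clusters in Pitman-Yor mixtures under the single condition $D(H)<\infty$. For bounded kernels we have also given a finite-sample inequality, which is sharp under Condition (E).

The rate function $I$ also determines the typical value of $K_n$ when $\theta=\lambda n$ with $\lambda>0$, a regime studied under the prior in \cite{CDF}. By \eqref{EPPF}, the posterior for this $\theta$ is the posterior for $\theta=0$ reweighted by $\Gamma(\theta_\alpha+K_n)/\Gamma(K_n)$, which is the change of measure used in \cite{BF}. Stirling's formula and Theorem \ref{T-LDP} then show that, if $D(H)<\infty$, the posterior law of $K_n/n$ almost surely concentrates at the minimizer on $[0,1]$ of the strictly convex function
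\[
I(x)+x\log x-\Big(x+\frac\lambda\alpha\Big)\log\Big(x+\frac\lambda\alpha\Big).
\]

Several questions remain. For fixed $\theta$, Theorem \ref{T-MDP} bounds the typical size of $K_n$ from above only, because events of polynomially small probability fall within the error term. We do not know the best power of $\log n$ in that term. It would also be of interest to find expansions of Bahadur-Rao type for $T_n(x)$, as was done for the prior in \cite{PZ}. This would seem to require a local limit theorem in place of Steps 2 and 3 of Lemma \ref{L-LOW}.

\end{document}
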